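# Patient reinforcement learners in a prisoner's dilemma and in price competition

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C72, C73, D43, D83, L41

**Keywords:** Q-learning, stochastic stability, logit exploration, discounting, algorithmic collusion

**Abstract.** I study two memoryless Q-learners who discount the future and explore by the logit rule, in the limit of vanishing exploration. For a prisoner's dilemma with arbitrary asymmetries in payoffs, learning rates, temperatures and discount factors, I give the exact boundary between cooperation and defection. It extends the characterization of Dolgopolov (2024) and corrects it for unequal temperatures. For symmetric Bertrand games with any number of prices, I show that sufficiently slow and patient learners select the monopoly price.

## 1. Introduction

Learning algorithms can cooperate without being able to punish. Dolgopolov (2024) makes this precise for memoryless Q-learners who maximize their immediate payoff in a prisoner's dilemma. By his main result (Proposition 3), uniform exploration leads to defection, while the outcome under logit exploration depends on the sign of an explicit expression. That expression rules out cooperation at low learning rates.

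The Q-learners used in studies of algorithmic pricing usually discount future payoffs and choose among many prices. This paper adds both features to the logit model.

Proposition 1 solves the prisoner's dilemma with discounting and with all parameters specific to the player. The cost of learning to cooperate does not depend on the discount factors, whereas the cost of unlearning it grows like $1/(1-\delta)$. Sufficiently patient players therefore cooperate in every prisoner's dilemma and at every learning rate. The proposition also shows that the published formula can give the wrong outcome for asymmetric learners, even without discounting.

Proposition 2 covers symmetric games of price competition, which in general have no dominant action. Under an explicit upper bound on the learning rate $\alpha$, long-run profit is within a constant multiple of $(1-\delta)/\alpha$ of monopoly profit. When this ratio is small, the monopoly price is the only one charged.

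## 2. Literature

Waltman and Kaymak (2007, 2008) showed that memoryless logit Q-learners can cooperate when they learn quickly. Dolgopolov (2024) allowed all learning rates, using a central-state method that builds on Newton and Sawa (2015) and Ellison (2000). These theorems concern two actions and no discounting.

The closest later work is Xu and Zhao (2026). They allow discounting and many actions, and prove that $\varepsilon$-greedy learners select the Nash equilibrium in a class of Bertrand-style games. They explicitly set aside logit exploration with more than two actions (their footnote 14). Proposition 2 treats that case for patient learners, in a class of games containing theirs, and finds the opposite outcome. From their proof, and from Dolgopolov's Lemma 4, I take the idea of letting one player's experiments wear down the other's Q-values.

Other results on collusion rely on different ingredients. Liu, Xu and Zhao (2026) add one period of memory. Banchio and Mantegazza (2022) use a continuous-time approximation, and Chica, Guo and Lerman (2025) study lock-in after a finite period of experimentation. Pradelski and Young (2012) and Wang and Wu (2026) design rules in which players with high payoffs rarely change their behavior. A similar force operates here in ordinary Q-learning.

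Section 3 gives the model and Section 4 the general tools. Sections 5 and 6 contain the two results, and Section 7 discusses their scope. The lemmas are proved in Appendix A.

## 3. Preliminaries

Two players choose from $A=\{0,\dots,K\}$, where $K\ge1$. Player $i$ receives $\pi_i(a,b)$ when she plays $a$ against $b$.

**Definition 1.** The game is an *undercutting game* if, for both players:

1. $\pi_i(0,0)=0<\pi_i(a,a)$ for all $a\ge1$;
2. $\pi_i(a,b)<0$ if $a>b$, and $\pi_i(a,b)\ge\pi_i(a,a)$ if $a<b$;
3. for every $a\ge1$ there is $b<a$ with $\pi_i(b,a)>\pi_i(a,a)$.

All games below are undercutting games. Setting $\pi_i(0,0)=0$ is a normalization. For $K=1$ these are exactly the prisoner's dilemmas, with $1$ standing for cooperation. For larger $K$, actions can be read as prices. Write
$$D=\max_i(\max\pi_i-\min\pi_i).$$

### 3.1. Unperturbed dynamics

A state $g$ specifies a value $Q_i^a\in\epsilon\mathbb Z$ for each player and action. Let $V_i=\max_aQ_i^a$, and call the maximizers *greedy*. Player $i$ has a learning rate $\alpha_i\in(0,1]$ and a discount factor $\delta_i\in[0,1)$. After playing $a$ against $b$, she forms the *target* $\tau=\pi_i(a,b)+\delta_iV_i$ and changes only the value of $a$:
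$$Q_i^a\ \leftarrow\ Q_i^a+\operatorname{sgn}(\tau-Q_i^a)\,\max\Big\{\epsilon,\ \epsilon\big\lfloor\alpha_i|\tau-Q_i^a|/\epsilon\big\rfloor\Big\}.\tag{1}$$
This is Q-learning with finite precision, rounded so that learning does not stall. For $\delta_i=0$ it is a learning rule in the sense of Dolgopolov (2024, equation (1)).

Payoffs and discount factors are rational. The step $\epsilon$ is always chosen so that all $\pi_i(a,b)$ and $\pi_i(a,b)/(1-\delta_i)$ lie on the grid. Three properties follow from (1).

- **(U1)** If the old value and the target are both at most some grid point, so is the new value. The same holds with "at least".
- **(U2)** A value that differs from its target moves in the direction of the target by at least $\epsilon$, and by at least $\alpha_i/2$ times the distance.
- **(U3)** If the action played is greedy, its value moves toward $\pi_i(a,b)/(1-\delta_i)$ without passing it.

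Let $g^*$ be the state with $Q_i^a=\pi_i(a,0)$ for all $i$ and $a$. It can be reached from any initial values, as follows. While player 2 plays $0$, player 1 plays greedily until $V_1\le0$, then plays $0$ until $Q_1^0=0$, and then plays each other action until its value equals its target. The players exchange roles, and finally repeat $(0,0)$.

I therefore take the state space $\mathfrak G$ to be the set of states reachable from $g^*$. By (U1) and induction, these states satisfy
$$Q_i^a\ge\min\pi_i,\qquad 0\le Q_i^0\le V_i\le\frac{\max\pi_i}{1-\delta_i}.$$
So $\mathfrak G$ is finite, and a fourth property holds.

- **(U4)** Every target is at least $V_i-D$. An update that lowers a value leaves it at least $V_i-D$, where $V_i$ is taken before the update.

In the unperturbed process both players randomize over their greedy actions.

### 3.2. Perturbed dynamics

In the perturbed process the players choose independently. Player $i$ picks $a$ with probability proportional to $\exp(Q_i^a/(k_i\eta))$, where $k_i\eta>0$ is her temperature. The chain is irreducible on $\mathfrak G$, with invariant distribution $\mu_\eta$. The set $SS$ of *stochastically stable* states consists of those whose mass does not vanish as $\eta\to0$.

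The *cost* of action $a$ to player $i$ is $(V_i-Q_i^a)/k_i$. Costs add over players and periods. Let $c(g,g')$ be the least cost of moving from $g$ to $g'$ in one period, and $C(g,g')$ the least cost in any number of periods. Transition probabilities are within constant factors of $e^{-c(g,g')/\eta}$.

A *tree rooted at* $g$ is a set of transitions that gives every other state a unique path to $g$. Let $W(g)$ be the least cost of such a tree. By the tree formula (Freidlin and Wentzell, 1984; Young, 1993), $\mu_\eta(g)$ is within constant factors of $e^{-(W(g)-\min W)/\eta}$. Hence $SS=\arg\min W$.

## 4. General results

### 4.1. Recurrent classes (unperturbed process)

A state is *absorbing at $a$* if, for both players, $a$ is the only greedy action and $Q_i^a=\pi_i(a,a)/(1-\delta_i)$. Let $\sigma_i=\sum_aQ_i^a-V_i$. Part (ii) of the next lemma adapts Proposition 1 of Xu and Zhao (2026).

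**Lemma 1.**

*(i) When $i$ plays a greedy action, neither $\sigma_i$ nor her second-highest value increases. If the action ceases to be greedy, $\sigma_i$ strictly decreases.*

*(ii) Every state has a zero-cost path to an absorbing state.*

### 4.2. Stochastically stable states (perturbed process)

The *radius* $R(z)$ of an absorbing state $z$ is the minimum of $C(z,z')$ over absorbing states $z'\neq z$. The following tools are standard. Part (ii) is a tree surgery in the manner of Ellison (2000), and part (iii) is a form of weak reversibility (see Catoni, 1999).

**Lemma 2.** *Let $g,g'$ be states and let $z$ be absorbing.*

*(i) $W(g')\le W(g)+C(g,g')$.*

*(ii) $W(z)+\min\{R(z),C(z,g)\}\le W(g)+C(g,z)$.*

*(iii) If $g\to g'$ is a transition, there is a path from $g'$ to $g$ on which every state has $W\le W(g)+c(g,g')$.*

By Lemmas 1(ii) and 2(ii), every stochastically stable state is absorbing.

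A move between distinct absorbing states $z,z'$ is *cheapest* if $C(z,z')=R(z)$. Call $g^*$ *central* if it can be reached from every absorbing state by cheapest moves. A *chain* is a sequence $g^*=z_0,\dots,z_t$ of distinct absorbing states. Its *adjusted cost* is
$$C(z_0,z_1)+\sum_{l=1}^{t-1}\big[C(z_l,z_{l+1})-R(z_l)\big].$$
Each bracket is nonnegative. Let $\bar C(z)$ be the least adjusted cost of a chain ending at $z$. The next lemma is Dolgopolov's Proposition 2, with radii in place of one-step costs.

**Lemma 3.** *If $g^*$ is central, then $W(z)-W(g^*)=\bar C(z)-R(z)$ for every absorbing $z\ne g^*$.*

## 5. Prisoner's dilemma

Let $K=1$. Write $G_i=\pi_i(1,1)$ for the gain from mutual cooperation, and $L_i=-\pi_i(1,0)$ for the loss from cooperating alone. Label the players so that $L_1/k_1\le L_2/k_2$. Absorbing states at $0$ are *defecting*, and those at $1$ are *cooperative*. Let $g^{**}$ be the cooperative state with $Q_1^0=Q_2^0=0$.

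With $y^+=\max\{y,0\}$ and $0^0=1$, put
$$e_{i,l}=\frac{\big[(1-\alpha_i)^l(G_i+L_i)-G_i\big]^+}{k_i},\qquad l=0,1,\dots$$
Up to rounding, this is the cost to $i$ of cooperating after $l$ plays of $(1,1)$ from $g^*$. Only finitely many terms are positive. Define the entry and exit costs
$$E=e_{2,0}+\min_{s=0,1,\dots}\Big\{(s+1)\,e_{1,0}+\sum_{l\ge1}\max\{e_{1,l},\,e_{2,l+s}\}\Big\},\qquad X=\min_i\frac{G_i}{k_i(1-\delta_i)}.\tag{2}$$

The *deficit* of player $i$ is $x_i=(-Q_i^1)^+\in[0,L_i]$. Call her *hopeful* if $x_i<L_i$. The only defecting state without a hopeful player is $g^*$.

**Lemma 4.** *The state $g^*$ is central. Moreover:*

*(i) $R(g^*)\ge e_{1,0}+e_{2,0}$;*

*(ii) at any other defecting state, the radius is the minimum of $x_i/k_i$ over hopeful players;*

*(iii) every cooperative state has radius at most $X$, and $R(g^{**})=X$.*

Part (ii) explains the integer $s$ in (2). Suppose player 1 experiments much more often than player 2. After a successful joint experiment he soon cooperates alone, is disappointed, and stops being hopeful. Nothing further is lost until player 2 experiments again. Conditional on her doing so, another success requires only his cheap experiment. Player 2 can therefore collect $s$ successes at a low adjusted cost before player 1 begins to retain his.

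The next lemma says that no other route is cheaper. This includes routes that raise the targets by temporarily inflating $V_i$.

**Lemma 5.** *If $\epsilon\le\min_i\alpha_iG_i$, then $\bar C(z)\ge E$ for every cooperative state $z$. As $\epsilon\to0$, $\bar C(g^{**})\le E+O(\epsilon)$.*

**Proposition 1.** *Fix any prisoner's dilemma and any $\alpha_i\in(0,1]$, $\delta_i\in[0,1)$ and $k_i>0$. For all sufficiently small $\epsilon$:*

*(i) if $E>X$, then $SS=\{g^*\}$ and both players defect;*

*(ii) if $E<X$, then both players cooperate in every state of $SS$.*

**Proof.** Apply Lemmas 3 and 4. A defecting state $z\ne g^*$ has $\bar C(z)\ge R(g^*)>R(z)$, so $W(z)>W(g^*)$. By Lemma 5, a cooperative state $z$ has $W(z)-W(g^*)\ge E-X$, and $W(g^{**})-W(g^*)\le E-X+O(\epsilon)$. □

The expression $\Delta$ in Dolgopolov's Proposition 3(ii) corresponds to $E-X$ with common payoffs, $\delta_1=\delta_2=0$ and $s=0$. The proof of Lemma 5 shows that $s=0$ is optimal whenever $e_{2,1}\le e_{1,0}$, which covers common payoffs and equal temperatures. Otherwise the prediction can be reversed.

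**Example 1.** Let $L_i=1$, $G_i=15$, $\pi_i(0,1)=16$, $\alpha_i=1/40$ and $\delta_i=0$ for both players, and let $k_1=10$, $k_2=1$. Then
$$(e_{1,l})=(0.1,\ 0.06,\ 0.021,\ 0,\dots),\qquad(e_{2,l})=(1,\ 0.6,\ 0.21,\ 0,\dots),\qquad X=1.5.$$
The choice $s=0$ gives an entry cost of $1.91$. The sum printed in Dolgopolov (2024) stops one term earlier and gives $1.7$. Either number predicts defection. But $s=2$ gives $E=1.381<X$, so the players cooperate. The step that fails is the restriction to paths of uninterrupted mutual cooperation in Lemma 5 of that paper.

**Corollary 1.** *On sufficiently fine grids, cooperation is selected whenever $1-\delta_i<G_i/(k_iE)$ for both players. For identical players, the critical discount factor $\delta^*$ at which $E=X$ satisfies*
$$1-\delta^*\sim\frac{\alpha\,G}{L-G\log(1+L/G)}\qquad\text{as }\alpha\to0.$$

**Proof.** The first claim restates $E<X$, and $E$ does not involve the discount factors. For identical players $s=0$ is optimal, so $kE=L+\sum_{l\ge0}[(1-\alpha)^l(G+L)-G]^+$. Thus $\alpha kE$ converges to $\int_0^\infty[(G+L)e^{-t}-G]^+dt=L-G\log(1+L/G)$. □

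## 6. Price competition

Now let $K$ be arbitrary. The players share the payoff function $\pi$, the discount factor $\delta$ and the temperature, so I set $k_i=1$. Write $v_a=\pi(a,a)/(1-\delta)$ and $\alpha=\min\{\alpha_1,\alpha_2\}$. The following is assumed throughout the section.

**Assumption 1.** Whenever $b<a$ and $\pi(b,a)<\pi(a,a)$,
$$\alpha_i\big[\pi(a,a)-\pi(a,b)\big]\le\pi(a,a)-\pi(b,a)\qquad\text{for }i=1,2.$$

In words, an unprofitable undercut costs its author at least a fraction $\alpha_i$ of what it costs the victim. This holds in every game for small learning rates. It holds for all learning rates if no undercut is unprofitable.

The proof does not use a central state. Its aim is to find a state in which both players value all their actions about equally. From there, a joint move to the best price has a cost bounded independently of $\delta$. The difficulty is that one player's values typically fall while the other is winning the market, so the two need not be nearly indifferent at the same time.

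The first step finds a state in which one player is nearly indifferent. Let $m(g)=\min_{i,b}Q_i^b(g)$.

**Lemma 6.** *If $z$ is absorbing at $a$, there is a state $g^0$ with*
$$\min_iV_i(g^0)\le m(g^0)+D\qquad\text{and}\qquad W(g^0)+m(g^0)\le W(z)+v_a.$$

Fix such a state and put $m=m(g^0)$. A list of values is *low* if its maximum is at most $m+2D$ and exceeds its minimum by at most $2D$. A state has *type $b$* if the players can be named leader and follower so that:

- the follower's whole Q-vector is low;
- $b$ is greedy for the leader, and her other values form a low list.

The second step brings the other player down as well. It may use many costly experiments, but the radii of the absorbing states along the way offset all but a bounded part of their cost.

**Lemma 7.** *There is a state $g^1$, of some type, with $W(g^1)\le W(g^0)+2(K+1)D/\alpha$.*

The third step is a price war with at most $K$ rounds.

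**Lemma 8.** *From a state of any type there is a path of cost at most $4KD/\alpha$ to a state in which both Q-vectors are low.*

This lemma and the proposition below use one more property of the updating rule.

- **(U5)** Suppose $\pi(a,b)\ge(1-\delta)V_i$. If $i$ repeats $a$ against $b$, then $Q_i^a$ rises to $\pi(a,b)/(1-\delta)$ in finitely many periods. Her total cost is at most $2(V_i-Q_i^a)/\alpha$, evaluated at the start.

Indeed, while $a$ is not greedy its target lies in $[V_i,\pi(a,b)/(1-\delta)]$. By (U2) the gap $V_i-Q_i^a$ shrinks in each period by a factor $1-\alpha/2$ and by at least $\epsilon$. By (U1) the value stays at most $\pi(a,b)/(1-\delta)$. Once $a$ is greedy, (U3) applies and play is costless.

**Proposition 2.** *Consider a symmetric undercutting game played by logit learners with a common temperature and discount factor, and let Assumption 1 hold. For every $\delta$ and $\epsilon$, each state in $SS$ is absorbing at an action $a$ with*
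$$\pi(a,a)\ \ge\ \max_b\pi(b,b)-6(K+2)D\,\frac{1-\delta}{\alpha}.$$

**Proof.** Let $z\in SS$ be absorbing at $a$, and let $a^*$ maximize $\pi(b,b)$. Lemmas 6–8 and 2(i) give a state $g$ in which both Q-vectors are low. With $\bar V=\max_iV_i(g)\le m+2D$, it satisfies
$$W(g)+\bar V\le W(z)+v_a+(6K+2)D/\alpha+2D.\tag{3}$$
I claim that
$$W(z)+v_{a^*}\le W(g)+\bar V+8D/\alpha.\tag{4}$$
If $v_{a^*}\le\bar V$, this follows from $W(z)\le W(g)$. Otherwise, repeat $(a^*,a^*)$ from $g$. By (U5) this costs at most $8D/\alpha$. It ends at a state $z'\neq g$ that is absorbing at $a^*$ and whose other values are at most $\bar V$. Leaving $z'$ costs at least $v_{a^*}-\bar V$, so Lemma 2(ii) gives
$$W(z')+v_{a^*}-\bar V\le W(g)+8D/\alpha.$$
Since $W(z)\le W(z')$, (4) follows.

Combining (3) and (4), $v_{a^*}-v_a\le(6K+10)D/\alpha+2D\le6(K+2)D/\alpha$. □

**Corollary 2.** *In the setting of Proposition 2, suppose $\pi(a^*,a^*)$ exceeds every other diagonal payoff by at least $\theta>0$. If*
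$$1-\delta<\frac{\alpha\,\theta}{6(K+2)D},$$
*then the long-run frequency of $(a^*,a^*)$ tends to one as $\eta\to0$.*

**Proof.** Only $a^*$ satisfies the bound of Proposition 2. □

For example, take a Bertrand duopoly with unit demand, zero cost, equal sharing at ties and prices $2,\dots,n$, where $n\ge3$. Then $K=n-2$, $D=n-1$ and $\theta=1/2$. Assumption 1 holds if $\alpha_i\le1/n$. The monopoly price $n$ is then selected whenever $1-\delta\le\alpha/(12n^2)$.

In a second-price auction with a known common value and bids below that value, outbidding the rival is always profitable. Assumption 1 is then vacuous, and sufficiently patient bidders select the lowest bid at all learning rates.

## 7. Discussion

### 7.1. Greedy and logit exploration

In the Bertrand example, Theorem 1 of Xu and Zhao (2026) says that $\varepsilon$-greedy learners select the lowest price at every discount factor. Corollary 2 says that patient logit learners select the monopoly price. The reason is that discounting multiplies lasting payoff differences by $1/(1-\delta)$. Logit exploration responds to the size of the resulting gaps in Q-values, and uniform exploration does not.

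### 7.2. Patience and the learning rate

Dolgopolov's Corollary 5 states that slow learning precludes cooperation. By Corollary 1, the relevant quantity for identical slow learners is $(1-\delta)/\alpha$: they cooperate when it is small and defect when it is large. Proposition 2 includes the symmetric prisoner's dilemma. The linear dependence on $\alpha$ in Corollary 2 therefore cannot be improved.

### 7.3. Limits of the results

Proposition 1 does not decide the boundary case $E=X$. Proposition 2 gives a sufficient condition for monopoly pricing rather than an exact threshold, and I do not know whether Assumption 1 can be dropped. Definition 1 requires the higher-priced firm to earn less than the competitive profit, which excludes strongly differentiated products. Both results send $\eta$ to zero with all other parameters fixed, so they need not describe short simulations.

## 8. Conclusion

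A low learning rate does not prevent collusion between memoryless algorithms that value the future. In a prisoner's dilemma, the outcome under logit exploration is determined by comparing the two numbers in (2). In symmetric price competition, slow and sufficiently patient learners select the monopoly price. Strongly differentiated products and markets with more than two firms remain open.

## Appendix A. Remaining proofs

**Proof of Lemma 1.** (i) Consider the list of $i$'s values with one highest value removed. If the action played stays greedy, the list is unchanged. Otherwise its largest element is replaced by a strictly smaller one.

(ii) Take a recurrent class of the unperturbed process. By (i), each $\sigma_i$ is constant on it, so a greedy action stays greedy when played. Any greedy profile $(a_1,a_2)$ can therefore be repeated until $V_i=\pi_i(a_i,a_{-i})/(1-\delta_i)$ for both players. Since $V_i\ge0$, Definition 1 forces $a_1=a_2$. As every greedy profile in the class is diagonal, greedy actions are unique. The state reached is thus absorbing. □

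**Proof of Lemma 2.** (i) Add a cheapest path from $g$ to $g'$ to a minimal tree rooted at $g$. The result contains a tree rooted at $g'$.

(ii) Let $\rho=\min\{R(z),C(z,g)\}$. In a minimal tree rooted at $g$, follow the path from $z$ and delete its edges until the deleted cost first reaches $\rho$. Each state $h$ that loses its edge has $C(z,h)<R(z)$, so its zero-cost path to an absorbing state ends at $z$. Add these paths and a cheapest path from $g$ to $z$. Every state can now reach $z$, and the total cost is at most $W(g)-\rho+C(g,z)$.

(iii) Let $H=W(g)+c(g,g')$. Let $B$ be the set of states reachable from $g'$ by transitions $h\to h'$ with $W(h)+c(h,h')\le H$. By (i), $W\le H$ on $B$. Suppose $g\notin B$. The stationary flow into $B$ is then at least a constant times $e^{-(H-\min W)/\eta}$. Every transition out of $B$ has $W(h)+c(h,h')>H$, so the flow out is exponentially smaller. This contradicts stationarity. □

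**Proof of Lemma 3.** Summing Lemma 2(ii) along a chain gives $W(z)-W(g^*)\le\bar C(z)-R(z)$.

For the converse I use the reduction to recurrent classes (Young, 1993, Appendix). It says that, for absorbing $z$, $W(z)$ is the least cost of a tree rooted at $z$ on the set of absorbing states, with edge costs $C$. Centrality then gives $W(g^*)=\sum_{z'\ne g^*}R(z')$. A tree rooted at $z$ contains a chain from $g^*$ to $z$, and each of its other edges costs at least the radius of its origin. So it costs at least
$$\bar C(z)+\sum_{z'\ne g^*,z}R(z')=\bar C(z)+W(g^*)-R(z).\qquad\square$$

**Proof of Lemma 4.** *Defecting states.* Let $z$ be defecting, and suppose player $j$ is not hopeful. As long as her opponent $i$ plays $0$, her Q-vector does not change, and neither does $Q_i^1$. So no other absorbing state is reached before $i$ plays $1$, which costs him at least $x_i/k_i$.

Applied to both players, this proves (i). It also gives the lower bound in (ii) when exactly one player is hopeful. When both are, the lower bound holds because leaving $z$ requires an experiment.

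Conversely, let a hopeful player $i$ cooperate once, alone, and then let $(0,0)$ be repeated. This costs $x_i/k_i$. It leads to a defecting state in which $x_i$ is larger and the other deficit is unchanged. This proves (ii), and shows that cheapest moves lead from every defecting state to $g^*$.

*Cooperative states.* Let $z$ be cooperative and put $\gamma_i=(Q_i^1-Q_i^0)/k_i$. Name the players $i,j$ so that $\gamma_i\le\gamma_j$. Leaving $z$ costs at least $\gamma_i$. Let $i$ defect once, which costs $\gamma_i$ and strictly raises $Q_i^0$. There are two cases.

- Action $1$ is still the only greedy action of $i$, and is greedy for $j$. Repeating $(1,1)$ leads to a cooperative state with smaller $\gamma_i$ and the same $\gamma_j$.
- Otherwise, let $i$ defect and $j$ cooperate for as long as $1$ is greedy for $j$. This is costless, since by (U3) defection stays greedy for $i$ once it is. It ends because $Q_j^1$ moves toward a negative number. By then $\sigma_j$ has strictly fallen. Continue at zero cost to an absorbing state. That state is either defecting, or cooperative with a smaller $Q_j^0=\sigma_j$ and hence a larger $\gamma_j$.

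In both cases a different absorbing state is reached, so $R(z)=\gamma_i$. Since $Q_1^0,Q_2^0\ge0$, this proves (iii). Each such move between cooperative states raises $(\max\{\gamma_1,\gamma_2\},-\min\{\gamma_1,\gamma_2\})$ lexicographically. Cheapest moves therefore reach a defecting state, and $g^*$ is central. □

**Proof of Lemma 5.** *Step 1: an auxiliary function.* For nonincreasing, nonnegative sequences $p,q$ with finite support, define
$$J(p,q)=\sum_{l\ge0}\max\{p_l,q_l\},\qquad I_s(q)=\sum_{l=0}^{s}\min\{e_{1,0},q_l\}+\sum_{l\ge1}\max\{e_{1,l},q_{l+s}\},$$
and $U(p,q)=\min\{J(p,q),\ \min_{s\ge0}I_s(q)\}$. Write $e_i=(e_{i,l})_{l\ge0}$.

Telescoping gives
$$I_s(e_2)-I_{s-1}(e_2)\ge\min\{e_{1,0},e_{2,s}\}-e_{2,s}.$$
So the smallest minimizer $s^*$ of $I_s(e_2)$ satisfies
$$s^*=0\quad\text{or}\quad e_{2,s^*}>e_{1,0}.\tag{5}$$
Now $I_s(e_2)$ is at most the expression in braces in (2), and by (5) the two agree at $s^*$. Also $J(e_1,e_2)\ge I_0(e_2)$. Hence $s^*$ attains the minimum in (2), and
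$$E=e_{2,0}+U(e_1,e_2).\tag{6}$$

*Step 2: the upper bound.* Starting at $g^*$, perform the following block $s^*$ times. Play $(1,1)$ once, continue at zero cost to a defecting state, and then let player 1 make lone experiments, as in Lemma 4, until $x_1=L_1$.

After the play of $(1,1)$ in block $l$, we have $x_2/k_2=e_{2,l}+O(\epsilon)$. By (5) this exceeds $e_{1,0}$ for small $\epsilon$. So player 2 defects for the rest of the block, and player 1's experiments are cheapest moves. The block ends at a state of radius $x_2/k_2$, from which the next play of $(1,1)$ has adjusted cost $e_{1,0}$.

After the last block, repeat $(1,1)$ until $g^{**}$ is reached. Up to and including the first of these plays, the adjusted cost is at most $e_{2,0}+(s^*+1)e_{1,0}$.

Each later play contributes at most $\max_ix_i/k_i$. If both deficits are positive, the play starts at a defecting state of radius $\min_ix_i/k_i$, which is subtracted. Otherwise at most one player bears a cost. After $l$ of these final plays,
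$$\max_ix_i/k_i=\max\{e_{1,l},e_{2,l+s^*}\}+O(\epsilon).$$
The number of plays with positive cost stays bounded as $\epsilon\to0$. Thus $\bar C(g^{**})\le E+O(\epsilon)$.

*Step 3: progress is bounded by cost.* Attach to each state the sequences $p$ and $q$ obtained from $e_1$ and $e_2$ by replacing $L_i$ with $x_i$. Then $p_0=x_1/k_1$ and $q_0=x_2/k_2$, and $U$ becomes a function of the state. It is nondecreasing in the deficits and vanishes at cooperative states.

Let $S$ be the shift, $(Sp)_l=p_{l+1}$, and let $d(p,p')=\sum_l(p_l-p'_l)^+$. The function $d$ satisfies the triangle inequality, and $d(p,Sp)=p_0$. Each coordinate of $p$ and $q$ enters $J$ and $I_s$ at most once, so
$$U(p,q)-U(p',q')\le d(p,p')+d(q,q').\tag{7}$$

Suppose player 1 cooperates once at cost $\kappa$, changing $x_1$ to $x_1'$ and $p$ to $p'$. If $x_1>0$, then $\kappa=(V_1+x_1)/k_1$. His target is at most $G_1+\delta_1V_1$, and $\epsilon\le\alpha_1G_1$, so (1) gives
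$$G_1+x_1'\ge(1-\alpha_1)(G_1+x_1)-\alpha_1\delta_1V_1.$$
Therefore $p_{l+1}-p'_l\le(1-\alpha_1)^l\alpha_1\delta_1V_1/k_1$. Summing over $l$,
$$d(Sp,p')\le\delta_1V_1/k_1\le\kappa-p_0,\qquad\text{and hence}\qquad d(p,p')\le\kappa.$$
If $x_1=0$ then $p=0$, and the bounds $d(Sp,p')\le\kappa-p_0$ and $d(p,p')\le\kappa$ are trivial. Defection leaves $p$ unchanged.

Now take any path on which player 1 cooperates at least once and bears total cost $\kappa_1$. Apply the first bound to his first cooperation and the second to the later ones. His initial and final sequences satisfy
$$d(Sp,p')\le\kappa_1-p_0.\tag{8}$$
The same holds for player 2.

*Step 4: the lower bound.* The definitions give
$$J(p,q)=\max\{p_0,q_0\}+J(Sp,Sq),\qquad I_{s+1}(q)=\min\{e_{1,0},q_0\}+I_s(Sq).$$
If $x_1=L_1$, then also $I_0(q)=\min\{e_{1,0},q_0\}+J(Sp,Sq)$. So $U(p,q)-U(Sp,Sq)$ is always at most $\max\{p_0,q_0\}$, and is at most $p_0$ when $x_1=L_1$.

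For defecting $z$ put $\tilde R(z)=R(z)$, except that $\tilde R(g^*)=e_{2,0}$. By Lemma 4 and the labeling of the players, $\tilde R(z)=q_0$ if $x_1=L_1$, and $\tilde R(z)=\min\{p_0,q_0\}$ otherwise. In either case
$$U(p,q)-U(Sp,Sq)\le p_0+q_0-\tilde R(z).\tag{9}$$

I claim that, for every defecting $z$ and every absorbing $z'\ne z$,
$$U(z)-U(z')\le C(z,z')-\tilde R(z).\tag{10}$$
Take a cheapest path from $z$ to $z'$. If each player cooperates at some point, (10) follows from (7), (8) and (9). If one player never cooperates, her deficit is constant. Her opponent $i$ keeps $V_i=0$, and his target for cooperation is $-L_i$, so his deficit cannot fall. The left side of (10) is then at most zero, and the right side is at least zero.

Sum (10) along a chain up to its first cooperative state. The remaining terms of the adjusted cost are nonnegative. The adjusted cost is therefore at least $e_{2,0}+U(g^*)$, which equals $E$ by (6). □

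**Proof of Lemma 6.** If $m(z)\ge v_a-D$, take $g^0=z$. Otherwise, let the owner of a lowest value play the corresponding action once against $a$. This costs $v_a-m(z)$, and by (U4) it strictly raises that value. By Lemma 2(iii), there is a path back to $z$ on which $W\le W(z)+v_a-m(z)$.

On this path some value must be lowered to $m(z)$ or below. Let $\ell\le m(z)$ be the smallest level to which any value is lowered on the path, and let $g^0$ be the state just after such an update. Each value at $g^0$ is at least $\ell$, or at least what it was at $z$. Hence $m(g^0)=\ell$, and $W(g^0)+m(g^0)\le W(z)+v_a$. By (U4), the player whose value was lowered has $V_i(g^0)\le\ell+D$. □

The last two proofs use the following consequence of (U4).

- **(L)** Suppose a player plays a greedy action $b$, and her other values form a low list. If $b$ stays greedy, that list is unchanged. If it does not, the new value of $b$ is at most $D$ below the maximum of the list, so her whole Q-vector is low. In both cases her values other than a highest one still form a low list.

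**Proof of Lemma 7.** Put $w=m+D$ and label the players so that $V_1(g^0)\le w$. In particular, $w\ge0$. I construct a path from $g^0$ on which player 1 always plays greedily, and stop it as soon as $V_2\le w+D$.

Along such a path, player 1's second-highest value stays at most $w$ by Lemma 1. His values other than a highest one stay low by (L). Before the stop, every target of player 2 exceeds $w$ by (U4). So each of her *shortfalls* $(w-Q_2^b)^+$, initially at most $D$, never increases. By (U2), it shrinks by a factor $1-\alpha/2$ whenever she plays $b$.

At the stop, all her values thus lie in $[m,m+2D]$, and the state $g^1$ reached has a type, with player 1 as leader. It remains to define the path, show that it stops, and bound $W(g^1)$.

*The path.* First follow a zero-cost path to an absorbing state $z_1$. Suppose an absorbing state $z_t$ at $a$ is reached before the stop. Then $v_a>w+D$, so $a\ge1$.

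Call an action $b\ne a$ *settled* if $Q_2^b$ equals its target against $a$. This target is the grid point $v_a+\pi(b,a)-\pi(a,a)$. A profitable undercut of $a$ has a target above $v_a$, so an unsettled action exists. Let $b$ be an unsettled action of highest value. In round $t$, player 2 plays $b$ once against $a$, at cost $\gamma_t=v_a-Q_2^b$. Afterwards $Q_1^a\ge v_a-D>w$, so $a$ is still the only greedy action of player 1. The round continues at zero cost in one of two ways.

- If $b$ is not greedy for player 2, repeat $(a,a)$. The resulting absorbing state $z_{t+1}$ differs from $z_t$ only in that $Q_2^b$ is closer to its target.
- If $b$ is greedy, then (U1) implies $\pi(b,a)\ge\pi(a,a)$, so $b<a$. Repeat the same profile until $a$ ceases to be greedy for player 1. This happens because $\pi(a,b)<0$, and $b$ stays greedy for player 2 by (U3). Then follow a zero-cost path to an absorbing state $z_{t+1}$.

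Only finitely many rounds of the first kind can occur in a row. Each round of the second kind strictly lowers $\sigma_1$, which never increases. Since $\mathfrak G$ is finite, the path stops. In both cases $z_{t+1}\ne z_t$.

*The radius of $z_t$.* Let $\rho_t=\min\{\gamma_t,\ v_a-w\}$. I claim that a path from $z_t$ of cost $\kappa<\rho_t$ changes no value other than $Q_1^a$, and ends with $Q_1^a\ge v_a-\kappa>w$.

Argue by induction on the length of the path. Suppose the claim holds so far, with accumulated cost $\kappa$. If player 1 plays an action other than $a$, the total cost becomes at least $\kappa+Q_1^a-w\ge v_a-w$. If player 2 plays an unsettled action, it becomes at least $\gamma_t$. So, for the cost to stay below $\rho_t$, player 1 must play $a$, and player 2 must play an action $b'$ that is settled or equals $a$. Her Q-vector is then unchanged.

If $b'\ge a$, then $\pi(a,b')\ge\pi(a,a)$, and (U3) keeps $Q_1^a\ge v_a-\kappa$.

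If $b'<a$, the play costs $\lambda=\pi(a,a)-\pi(b',a)\ge\epsilon$. Writing $Q$ for the old value of $Q_1^a$, the new value is at least
$$\min\big\{Q-\epsilon,\ \ Q+\alpha_1[\pi(a,b')-(1-\delta)Q]\big\}.$$
Both expressions are nondecreasing in $Q$. At $Q=v_a-\kappa$ both are at least $v_a-\kappa-\lambda$, the second by Assumption 1. This proves the claim.

It follows that $R(z_t)\ge\rho_t$. Since $V_1(g^0)\le w$, it also follows that $C(z_1,g^0)\ge\rho_1$.

*The bound.* Lemma 2(ii) now gives
$$W(z_1)+\rho_1\le W(g^0),\qquad W(z_{t+1})+\rho_{t+1}\le W(z_t)+\gamma_t.$$
States visited before the first round have $W\le W(g^0)$. States visited in round $t$ have
$$W\le W(z_t)+\gamma_t\le W(g^0)+\sum_{l\le t}(\gamma_l-\rho_l).$$
Here $\gamma_l-\rho_l$ is exactly the shortfall of the action tried in round $l$. For each of the $K+1$ actions, these terms sum to at most $D\sum_{n\ge0}(1-\alpha/2)^n=2D/\alpha$. Hence $W(g^1)\le W(g^0)+2(K+1)D/\alpha$. □

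**Proof of Lemma 8.** Consider a state of type $b$, and let $V_f$ be the follower's highest value. Apply whichever of the following cases holds, and repeat.

*Case 1: some $b'<b$ has $\pi(b',b)\ge(1-\delta)V_f$.* Let the follower play $b'$ and the leader $b$ until $b$ ceases to be greedy for her. This happens because $\pi(b,b')<0$. By (U5) the cost is at most $4D/\alpha$, and by (L) the leader's Q-vector is then low.

The follower's value of $b'$ has not fallen, and his other values are unchanged. If $b'$ is not greedy for him, his Q-vector is still low and we are done. Otherwise the state has type $b'$, with the roles exchanged.

*Case 2: there is no such $b'$.* Then $\pi(a,b)\le(1-\delta)V_f$ for every $a$, with equality only if $a=b=0$ and $V_f=0$. For $a<b$ this is the case hypothesis. For $a>b$ the payoff is negative. For $a=b\ge1$ the payoff is below that of some undercut.

Let the leader play $b$ and the follower a greedy action, at zero cost. The follower's value does not rise, and by (U4) it stays at least $V_f-D$, so his Q-vector remains low. If $b$ ceases to be greedy for the leader, we are done by (L). Otherwise the state still has type $b$.

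Outside the equality case, such a step strictly lowers one of the follower's values, so only finitely many can occur in a row. In the equality case, repeat $(0,0)$. Either $0$ ceases to be greedy for the leader, or her highest value reaches $0$ and all her values lie in $[-D,0]$. Since $m+2D\ge0$, both Q-vectors are then low.

Each use of Case 1 ends the construction or lowers the type, so it is used at most $K$ times. The construction therefore ends, at a total cost of at most $4KD/\alpha$. □

## References

Banchio, M., Mantegazza, G., 2022. Artificial intelligence and spontaneous collusion. arXiv:2202.05946.

Catoni, O., 1999. Simulated annealing algorithms and Markov chains with rare transitions. In: Séminaire de Probabilités XXXIII, Lecture Notes in Mathematics 1709. Springer, pp. 69–119.

Chica, C., Guo, Y., Lerman, G., 2025. Learning to charge more: how Q-learning firms lock in supracompetitive prices. arXiv:2505.22909.

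Dolgopolov, A., 2024. Reinforcement learning in a prisoner's dilemma. Games Econ. Behav. 144, 84–103.

Ellison, G., 2000. Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. Rev. Econ. Stud. 67, 17–45.

Freidlin, M.I., Wentzell, A.D., 1984. Random Perturbations of Dynamical Systems. Springer.

Liu, H., Xu, Z., Zhao, W., 2026. Memory-based algorithmic collusion. arXiv:2612.18408.

Newton, J., Sawa, R., 2015. A one-shot deviation principle for stability in matching problems. J. Econ. Theory 157, 1–27.

Pradelski, B.S.R., Young, H.P., 2012. Learning efficient Nash equilibria in distributed systems. Games Econ. Behav. 75, 882–897.

Waltman, L., Kaymak, U., 2007. A theoretical analysis of cooperative behavior in multi-agent Q-learning. In: IEEE International Symposium on Approximate Dynamic Programming and Reinforcement Learning, pp. 84–91.

Waltman, L., Kaymak, U., 2008. Q-learning agents in a Cournot oligopoly model. J. Econ. Dyn. Control 32, 3275–3293.

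Wang, H., Wu, M., 2026. How learning selects equilibria and when it leads to collusion. arXiv:2610.36306.

Xu, Z., Zhao, W., 2026. Memoryless algorithmic collusion: sure to fail, slow to fall. arXiv:2409.01147, version of August 2026.

Young, H.P., 1993. The evolution of conventions. Econometrica 61, 57–84.
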